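# Exact Quantum Transport in Polynomial Anharmonic Traps with Bounded Trap Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum particle on the line is held in a confining polynomial potential of degree at least four. The only control is a smooth rigid motion of the potential, from rest to rest, with speed at most $V$. We prove that any finite number $N$ of levels can be carried over any distance $d$ with exactly zero residual excitation, and that the infimum of the required time is $d/V+O(1)$. The overhead depends on the trap, $N$ and $V$, and does not tend to zero as $d\to\infty$. Within the same time bound, any prescribed unitary operation on these levels can be performed exactly, up to a global phase. No genericity or nonresonance assumption is needed. We also prove that no nonconstant motion of this kind preserves the populations of all the levels. Among confining polynomial traps, only the harmonic one allows smooth frictionless transport of every state.

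## I. Introduction

Control theory gives two kinds of information about quantum systems. When the dynamics reduces to a few variables, it often yields optimal pulses in closed form. For the full Schrödinger equation it yields controllability theorems, most of them approximate [1], [2]. Exact steering in finite time was first obtained for a particle in a moving box [3], [4]. The method was simplified in [5], and extended to several wavefunctions in [6] and to low regularity in [7], [8]. These exact results concern an interval or a circle. They use couplings between levels that decay only like a power of the level index, as produced by hard walls or singular fields. In a polynomial trap on the line the couplings decay faster than every power.

This difficulty is met in a basic task of quantum technology, the displacement of a trapped atom without heating it. In a harmonic trap the task reduces to steering a classical oscillator, and one motion serves all levels at once. Stefanatos and Li [9] used this reduction to find the fastest such *frictionless* transport with trap speed at most $V$. Its duration exceeds $d/V$ by a bounded amount.

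An anharmonic trap has no such reduction. Exact transport is possible if an additional force cancels the inertial one [10], [11]. With the trap position as the only control, the protocols in [12]–[14] are designed for a classical particle, perturbatively, or within a variational ansatz. To our knowledge, it was not known whether even the ground state of a quartic trap can be transported exactly in finite time in this way.

In this article we settle the question for smooth motions of all confining polynomial traps of degree at least four. Section II formulates the problem, and Section III bounds the couplings from below. Section IV shows that finitely many levels can be transported exactly in time $d/V+O(1)$. Section V shows that all the levels cannot be transported together.

Several ideas come from earlier work. The coupling estimate is a rigorous version of Landau's contour method [15, §51]. We linearize about two-level superpositions, as in [4], and solve moment problems in the manner of [17]. The quadratic iteration on shrinking time intervals follows a scheme for parabolic equations [16]. The low levels are handled by averaging and Lie brackets [1], [2], together with a degree argument as in [18]. Section V adapts the parameter trick and the method of determining modes [19], [20].

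## II. Control Formulation of Transport in an Anharmonic Trap

In suitable units, a particle in a trap centered at $s(t)$ obeys

$$i\partial_t\Psi=-\partial_x^2\Psi+W(x-s(t))\Psi,\qquad x\in\mathbb R.\tag{1}$$

Throughout, $W$ is a real polynomial of degree $2m\ge4$ with positive leading coefficient. After a scaling, a shift and the addition of a constant, we may assume that $W$ is monic, has no term $x^{2m-1}$, and satisfies $W\geq1$.

Let $E_0<E_1<\cdots$ be the eigenvalues of $H=-\partial_x^2+W$, with real normalized eigenfunctions $\varphi_n$. We write $\|\cdot\|$ for the $L^2$ norm and set

$$g_n=E_{n+1}-E_n,\qquad x_{nj}=\int x\varphi_n\varphi_j\,dx,\qquad \Lambda_n=E_n^{1/(2m)},\qquad \rho=\frac{m+1}{2m}\in\left(\tfrac12,1\right).$$

**Definition 1.** A *motion* of duration $T$ is a real function $s\in C^\infty(\mathbb R)$ that vanishes for $t\le0$ and is constant for $t\ge T$. Its *speed* is $\sup|\dot s|$. It is a *loop* if $s(T)=0$. It *transports level $n$* over the distance $d=s(T)$ if (1) takes $\varphi_n$ to a multiple of $\varphi_n(\cdot-d)$.

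**Problem 1.** Given $N\ge1$ and $V,d>0$, estimate the infimum $T_N(d)$ of the durations of motions with speed at most $V$ that transport the levels $0,\dots,N-1$ over the distance $d$.

The first issue is whether $T_N(d)$ is finite. The frictionless condition of [9] corresponds to $N=\infty$.

Substituting $\Psi(x,t)=\exp\!\big(\tfrac i2\dot s(x-s)+\tfrac i4\int_0^t\dot s^2\big)\psi(x-s,t)$ in (1) gives the bilinear system

$$i\dot\psi=(H+a(t)x)\psi,\qquad a=\ddot s/2.\tag{2}$$

When the trap is at rest, $\Psi$ and $\psi$ differ only by a translation and a global phase. For smooth $a$, Schwartz initial data give solutions that are smooth in time with values in the Schwartz space $\bigcap_kD(H^k)$ [21, Theorem 1.2].

A *frame* is an ordered orthonormal $N$-tuple of wavefunctions. The norm of a tuple is the largest norm of its members. A function is *flat* at a point if it vanishes there with all its derivatives. The letters $C,c,p$ denote positive constants that may change from line to line.

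## III. Coupling to the High Levels

We first recall two classical results.

**Theorem 1 (High levels [22]–[24], [15, §48]).** As $n\to\infty$:

(a) $E_n$ has a complete asymptotic expansion $n^{1/\rho}\sum_{k\ge0}b_kn^{-k/(m+1)}$, with $b_0>0$.

(b) $\int(E_n-W)_+^{1/2}dx=\pi(n+\frac12)+O(E_n^{-\rho})$.

(c) $|x_{n+1,n}|/\Lambda_n\to\frac1\pi\int_0^\pi\xi(\vartheta)\cos\vartheta\,d\vartheta>0$. Here $\xi(\vartheta)$ is the classical motion from $1$ to $-1$ at unit energy in the potential $\xi^{2m}$, parametrized by its angle variable.

Statements (b) and (c) are uniform when the lower coefficients of $W$ stay bounded.

These are the Bohr–Sommerfeld rule and the correspondence principle. The scaling $x=\Lambda_n\xi$ produces a semiclassical problem with Planck constant $E_n^{-\rho}$, potential $\xi^{2m}+O(\Lambda_n^{-2})$ and two simple turning points, which accounts for the uniformity. Taking differences in (a), with $\beta=1/\rho-1\in(0,1)$, gives for large $n$

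$$g_n\sim (b_0/\rho)n^\beta\asymp\Lambda_n^{m-1},\qquad 0<g_{n+1}-g_n\to0.\tag{3}$$

**Theorem 2 (Solutions at infinity [25]).** Let $S\sim x^{m+1}/(m+1)$ be a primitive of $\sqrt W$ that is real for large positive $x$. There are real constants $c_j^+\ne0$ such that
$$\varphi_j=c_j^+W^{-1/4}e^{-S}(1+o(1))$$
as $x\to\infty$ in closed subsectors of $|\arg x|<\frac{3\pi}{2m+2}$. For each $E$, the equation $y''=(W-E)y$ has an entire solution
$$Y_+=W^{-1/4}e^{S}(1+o(1))$$
in closed subsectors of $-\frac{\pi}{2m+2}<\arg x<\frac{5\pi}{2m+2}$.

Let $c_j^-$ be the corresponding constant for $\varphi_j(-x)$ and $W(-x)$. Since $\varphi_j$ has $j$ simple real zeros, $c_j^+c_j^-$ has sign $(-1)^j$.

A single coupling $x_{nj}$ can vanish, for example by parity. We show that two consecutive ones cannot both be too small.

**Lemma 1 (Lower bound for the couplings).** Suppose that $m\ge3$, or that $m=2$ and $W$ is even. For each fixed $j$ and all large $n$,

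$$\max(|x_{nj}|,|x_{n,j+1}|)\ge\exp(-CE_n^\rho\log E_n).\tag{4}$$

*Proof.* Put $E=E_n$, $\Lambda=\Lambda_n$, $M=E^\rho=\Lambda^{m+1}$, $w=\varphi_n$, and $u=\varphi_l$ with $l\in\{j,j+1\}$. Since $\int Ww^2\le E$, at least half the mass of $w$ lies in $|x|\le2\Lambda$.

We use the following growth estimate. Along a fixed piecewise smooth path of finite length in the variable $\xi=x/\Lambda$, for any nonzero solution of $y''=(W-E)y$, the quantity $\log(|y|+|y'|)$ changes by at most

$$M\int\Big|\operatorname{Re}\big(\sqrt{\xi^{2m}-1}\,d\xi\big)\Big|+o(M).\tag{5}$$

To see this, diagonalize the first-order system for $(y,\Lambda^{-m}y')$ away from the zeros of $\xi^{2m}-1$, and use Gronwall's inequality on arbitrarily short arcs near them.

*The even quartic.* Let $W=x^4+bx^2+W(0)$, and choose $l$ so that $f=uw$ is odd. With $q=W-(E+E_l)/2$ and $\lambda=E-E_l$, differentiation gives
$$(f'''-4qf'-2q'f)'+\lambda^2f=0.$$
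The moments $\mu_k=\int x^kf$, for odd $k$, therefore satisfy
$$4k(k+1)\mu_{k+2}=(\lambda^2-4bk^2)\mu_k-4k(k-1)q(0)\mu_{k-2}+k(k-1)(k-2)(k-3)\mu_{k-4}.$$
Terms with negative index have zero coefficient. Hence $|\mu_k|\le(CE)^k|\mu_1|$ for odd $k\le E$.

By (5), $|w|+|w'|\ge e^{-CM}$ on $[0,5\Lambda]$. Beyond $2\Lambda$ the function $|w|$ is convex and decreasing, so $|w(x)|\ge|w(x+1)|+|w'(x+1)|$. Together with Theorem 2 for $u$, this gives $|f|\ge e^{-CM}$ on $[3\Lambda,4\Lambda]$. Moreover, $f$ has one sign beyond $2\Lambda$, and $\int|f|\le1$. Thus
$$|\mu_k|/2\ge(3\Lambda)^ke^{-CM}-(2\Lambda)^k\ge1$$
for some odd $k=O(M)$. Since $\mu_1=x_{nl}$, (4) follows.

Now let $m\ge3$ and $\theta=\pi/m$. Both formulas of Theorem 2 hold for $0\le\arg x\le\theta$.

*Step 1: representation of $w$.* On the real axis, $\operatorname{Im}Y_+$ is a solution of size $o(W^{-1/4}e^S)$ at $+\infty$, so it is a multiple of $w$. Suppose that it vanishes. Put $\theta_0=\pi/(m+1)$ and $y(r)=Y_+(re^{i\theta_0})$, which decays as $r\to\infty$. Multiplying the equation for $y$ by $e^{-i\theta_0}\bar y$, integrating and taking imaginary parts gives
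$$\sin\theta_0\int_0^\infty(|y'|^2+E|y|^2)\,dr=\int_0^\infty\operatorname{Im}\big[e^{i\theta_0}W(re^{i\theta_0})\big]|y|^2\,dr.$$
The polynomial on the right has leading term $-r^{2m}\sin\theta_0$, so it is bounded above. This is impossible for large $E$.

Thus $w=\kappa_+\operatorname{Im}Y_+$ on $\mathbb R$, with $\kappa_+$ real. Likewise $w=\kappa_-\operatorname{Im}Y_-$, where $Y_-(x)=\overline{\tilde Y_+(-\bar x)}$ and $\tilde Y_+$ belongs to the potential $W(-x)$.

*Step 2: the main contribution.* On the ray $\arg x=\theta$, $|x|\ge2\Lambda$, the real part of $\int\sqrt{W-E}$ is decreasing. The Liouville–Green error bound [26, Ch. 6] gives, uniformly on this ray,

$$Y_+=(W-E)^{-1/4}\exp\Big(S+\int_x^\infty\big(\sqrt W-\sqrt{W-E}\big)\Big)\big(1+O(M^{-1})\big),\tag{6}$$

with the corresponding formula for $Y_+'$. The integral in (6) has real part at most $-cE|x|^{1-m}$. For $x=E^{1/(m-1)}z$ with $z$ fixed, it tends to $z^{1-m}/(2m-2)$. By dominated convergence,

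$$\int_{2\Lambda e^{i\theta}}^{\infty e^{i\theta}}xuY_+\,dx=c_l^+E^{-\frac{m-2}{m-1}}(\Gamma+o(1)),\qquad \Gamma=\int_0^{\infty e^{i\theta}}z^{1-m}\exp\frac{z^{1-m}}{2m-2}\,dz.\tag{7}$$

Rotating the last ray to $\arg z=\pi/(m-1)$ shows that $\Gamma$ is a negative multiple of $e^{i\pi/(m-1)}$. In particular $\operatorname{Im}\Gamma\ne0$.

*Step 3: a negligible path to the imaginary axis.* Let $D(r)=\int_r^\infty(t^m-\sqrt{t^{2m}-1})\,dt>0$. By (5) and (6), for $x=\Lambda re^{i\theta}$ with $1\le r\le2$,
$$\log(|Y_+|+|Y_+'|)\le-M\cos\theta\Big(\frac{r^{m+1}}{m+1}+D(r)\Big)+o(M).$$
On this segment $\log|u|=M\cos\theta\; r^{m+1}/(m+1)+o(M)$, so $uY_+=O(e^{-cM})$.

Set $\nu=\cos\theta\,\big(\frac1{m+1}+D(1)\big)$. Since $D(1)>\frac1{2m-2}$,

$$(m+1)\nu>\cos\frac\pi m\,\Big(1+\frac{m+1}{2m-2}\Big)\ge1.\tag{8}$$

Indeed, the product equals $1$ for $m=3$ and exceeds $3/(2\sqrt2)$ for $m\ge4$.

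Consider $\zeta(\xi)=\int_0^\xi\sqrt{1-t^{2m}}\,dt$ on the closed unit disc. It is injective because $\operatorname{Re}\zeta'>0$ in the interior. Its Taylor coefficients after the first are nonpositive, so $|\zeta|\ge\zeta(1)$ on the unit circle. Its image therefore contains the horizontal segment from $\zeta(e^{i\theta})=\zeta(1)e^{i\theta}$ to $i\zeta(1)\sin\theta$.

The preimage of this segment joins $e^{i\theta}$ to a point $it_*$ with $0<t_*<1$, and the integral in (5) vanishes along it. So $|Y_+|\le e^{-\nu M+o(M)}$ on the corresponding path from $\Lambda e^{i\theta}$ to $x_*=i\Lambda t_*$. For $|x|\le\Lambda$, Gronwall's inequality along rays gives $|u|\le e^{M/(m+1)+o(M)}$. By (8), again $uY_+=O(e^{-cM})$. The mirror images of these estimates hold for $Y_-$.

*Step 4: joining the two sides.* The solution $Z=\kappa_+Y_+-\kappa_-Y_-$ is real on $\mathbb R$, so $|Z(-x_*)|=|Z(x_*)|$. On the segment $[-x_*,x_*]$ we have $\operatorname{Re}(E-W)>0$, which makes $|Z|^2$ convex there. With $\kappa=|\kappa_+|+|\kappa_-|$, it follows that $|Z|\le\kappa e^{-\nu M+o(M)}$ and $uZ=O(\kappa e^{-cM})$ on this segment.

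In the relevant sectors $xuY_\pm=O(|x|^{1-m})$, so we may deform the two real half-lines:
$$x_{nl}=\operatorname{Im}\Big[\int_0^{x_*}xuZ+\kappa_+\int_{x_*}^{\infty e^{i\theta}}xuY_+-\kappa_-\int_{x_*}^{\infty e^{i(\pi-\theta)}}xuY_-\Big].$$
The last integral is the complex conjugate of the middle one for the reflected problem. Therefore
$$x_{nl}=E^{-\frac{m-2}{m-1}}\operatorname{Im}\Gamma\,\big[c_l^+\kappa_++c_l^-\kappa_-+o(\kappa)\big].$$

The matrix with rows $(c_j^+,c_j^-)$ and $(c_{j+1}^+,c_{j+1}^-)$ is invertible, because the products of the entries of its two rows have opposite signs. The maximum in (4) is thus at least $c\kappa/E$. Finally, (5) gives $|Y_+|\le e^{CM}$ on $[-2\Lambda,2\Lambda]$, where $w$ has half its mass. Hence $\kappa\ge e^{-CM}$. ∎

## IV. Exact Transport and the Minimum Time

Emptying level $n$ requires a division by the small quantity in (4). We can afford this because sufficiently regular motions excite that level by a much smaller amount.

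Fix $1<\sigma'<\sigma<1/\rho$. Fix also a function $\chi\ge0$ of Gevrey class $\sigma'$, supported in $[\frac14,\frac34]$, with integral one. For a scalar or $L^2$-valued function $f(t)$, a vector $\varphi$ and a number $\omega\ge0$, define
$$|f|_h(t)=\sum_{k\ge0}\frac{h^k\|f^{(k)}(t)\|}{k!^\sigma},\qquad \|\varphi\|_h=\sum_{k\ge0}\frac{h^k\|H^k\varphi\|}{k!^\sigma},\qquad e_h(\omega)=\sum_{k\ge0}\frac{(h\omega)^k}{k!^\sigma}.$$
We use only $\frac12\le h\le6$. The following properties are elementary:

- $|af|_h\le|a|_h|f|_h$, $\;e_h(\omega+\omega')\le e_h(\omega)e_h(\omega')$, and $\sup|\chi^{(k)}|_h<\infty$ for every $k$.
- $\log e_h(\omega)=\sigma(h\omega)^{1/\sigma}+O(\log(2+\omega))$, and $e_h(E_n)|\langle\varphi_n,\varphi\rangle|\le\|\varphi\|_h$.
- If $h'<h$, a closed ball of $\|\cdot\|_h$ is compact for $\|\cdot\|_{h'}$. On such a ball, $L^2$ convergence implies convergence in $\|\cdot\|_{h'}$.

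**Lemma 2 (Propagation of regularity).** Let $\psi$ be a smooth Schwartz-valued solution of $i\dot\psi=(H+ax)\psi+F$ on a compact interval containing $t_0$. Suppose that $a$ is real and $\sup|a|_h+\int|a|_h\le A$, where $A\ge1$. For $\Delta=h-h'>0$,
$$\sup\big(|\psi|_{h'}+|x\psi|_{h'}\big)\le e^{C\Delta^{-p}}\Big(|\psi|_h(t_0)+\sup|F|_h+\int|F|_h\Big).$$
The constant $C$ depends on $A$ but not on the length of the interval.

Note that $|\psi|_h(t)=\|\psi(t)\|_h$ whenever $a$ and $F$ are flat at $t$.

*Proof.* It suffices to treat $t\ge t_0$. For $h'\le r\le h$ and an integer $K$, put $w_k=r^k/k!^\sigma$ and
$$\mathcal N=\sum_{k\le K}w_k\|\psi^{(k)}\|,\qquad \mathcal X=\sum_{k<K}w_k\|x\psi^{(k)}\|.$$
Differentiate the equation $k$ times. The term $(H+ax)\psi^{(k)}$ does not change $\|\psi^{(k)}\|$, so
$$\partial_t\mathcal N\le|a|_h\mathcal X+|F|_h.$$

Since $x^2\le CH$, we have $\|xf\|\le\varepsilon\|Hf\|+C\varepsilon^{-1}\|f\|$. Apply this to $f=\psi^{(k)}$ with $\varepsilon=\eta(k+1)^{1-\sigma}$ and $\eta=\Delta/(12A)$. Then $\varepsilon w_k=\eta\,\partial_rw_{k+1}$. Because $\sigma<2$, Young's inequality gives $C\varepsilon^{-1}w_k\le\eta\,\partial_rw_k+C\eta^{-p}w_k$. Substitute $H\psi=i\dot\psi-ax\psi-F$ and absorb the term $\eta|a|_h\mathcal X\le\mathcal X/2$. The result is

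$$\mathcal X\le4\eta\,\partial_r\mathcal N+C\eta^{-p}\mathcal N+2\eta|F|_h.\tag{9}$$

Now let $r(t)=h-4\eta\int_{t_0}^t|a|_h\ge h-\Delta/3$. Then
$$\frac d{dt}\mathcal N(t,r(t))\le C\eta^{-p}|a|_h\mathcal N+2|F|_h,$$
and Gronwall's inequality bounds $\mathcal N(t,h-\Delta/3)$. By convexity in $r$, this also bounds $\partial_r\mathcal N(t,h')$, at the cost of a factor $2/\Delta$. Use (9) at $r=h'$ and let $K\to\infty$. ∎

**Lemma 3 (Moment problem).** Let $\Omega\subset(0,\infty)$ be uniformly separated, with $O(R^\rho)$ points below $R$. For $0<\tau\le1$ and $\omega\in\Omega$ there is $b_\omega\in C_c^\infty(0,\tau)$ such that
$$\int b_\omega\,dt=\int tb_\omega\,dt=0,\qquad \int b_\omega e^{i\omega't}dt=\delta_{\omega\omega'}\quad(\omega'\in\Omega\cup-\Omega),$$
$$\sup|b_\omega|_h\le e_h(\omega)\exp\big(C\tau^{-p}+C\omega^\rho\log(2+\omega)\big).$$

*Proof.* The entire function $\Pi(z)=z^2\prod_{\omega'\in\Omega}(1-z^2/\omega'^2)$ is $O(e^{C|z|^\rho})$. By the maximum principle, so is $\Pi(z)/(z-\omega)$, uniformly in $\omega$.

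In $\Pi'(\omega)$, each of the $O(\omega^\rho)$ factors with $\omega\ne\omega'\le2\omega$ has modulus at least $c/\omega$. The factors with $\omega'>2\omega$ have product at least $e^{-C\omega^\rho}$. Hence $|\Pi'(\omega)|\ge\exp(-C\omega^\rho\log(2+\omega))$.

Writing $\hat f(z)=\int fe^{izt}dt$, define
$$\hat b_\omega(z)=\frac{\Pi(z)\,\hat\chi(\tau(z-\omega))}{(z-\omega)\Pi'(\omega)}.$$
We have $|\hat\chi(z)|\le Ce^{-c|z|^{1/\sigma'}}\max_{1/4\le t\le3/4}|e^{izt}|$ and $1/\sigma'>\rho$. The Paley–Wiener theorem gives the smoothness and the support, and the moments are read off from $\hat b_\omega$. Finally,
$$|b_\omega|_h\le\int|\hat b_\omega(\xi)|e_h(|\xi|)\,d\xi\le e_h(\omega)e^{C\omega^\rho\log(2+\omega)}\int e^{C|\xi|^{1/\sigma}-c|\tau\xi|^{1/\sigma'}}d\xi,$$
and the last integral is at most $e^{C\tau^{-p}}$. ∎

We can now empty all the high levels exactly. Assume for the moment that $W$ satisfies the hypothesis of Lemma 1. Introduce the real frame
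$$\Theta=(\Theta_0,\dots,\Theta_{N-1}),\qquad \Theta_\alpha=(\varphi_{2\alpha}+\varphi_{2\alpha+1})/\sqrt2.$$
Choose $J\ge2N$ such that, for all $n\ge J$, we have $g_n>E_{2N}$ and (4) holds for $j=0,2,\dots,2N-2$. Let $P$ be the projection on the levels below $J$, and let $Q=1-P$.

**Proposition 1 (Removal of the high levels).** Assume the hypothesis of Lemma 1 and fix $0<\tau\le1$. There is $\delta_*>0$ with the following property. Let $\mathcal U$ be the set of frames $\Phi=(\psi_\alpha)$ such that
$$\|Q\Phi\|_1\le\delta_*,\qquad \big||\langle\varphi_j,\psi_\alpha\rangle|-\langle\varphi_j,\Theta_\alpha\rangle\big|\le\delta_*\quad(j<J,\ \alpha<N).$$
Each $\Phi\in\mathcal U$ is steered, by a loop of duration $\tau$ and speed at most $C\|Q\Phi\|_1$, to a frame $\mathcal R(\Phi)$ satisfying
$$Q\mathcal R(\Phi)=0,\qquad \|\mathcal R(\Phi)-e^{-iH\tau}\Phi\|\le C\|Q\Phi\|_1.$$
The map $\mathcal R$ is continuous on $\mathcal U$ for the $L^2$ norm.

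*Proof.* Divide $[0,\tau)$ into consecutive intervals of lengths $\tau/(k(k+1))$, $k\ge1$, and put $h_k=(k+1)/(2k)$. We describe step $k$, measuring time from its beginning.

Let $(\psi_\alpha)$ be the current frame, $c_{\alpha n}=\langle\varphi_n,\psi_\alpha\rangle$ and $\delta_k=\max_\alpha\|Q\psi_\alpha\|_{h_k}$. Suppose that the moduli $|c_{\alpha j}|$, $j<J$, lie in a small fixed neighborhood of their values for $\Theta$. We seek a real control with

$$\sum_{j<J}c_{\alpha j}x_{nj}\,\hat a(E_n-E_j)=-ic_{\alpha n}\qquad(n\ge J,\ \alpha<N).\tag{10}$$

By (3), Lemma 3 applies to the set $\Omega=\{E_n-E_j:j<J\le n\}$. For $l<N$ choose $j(n,l)\in\{2l,2l+1\}$ with the larger $|x_{nj}|$. The frequencies $E_n-E_j$ with $j<2N$ and $n\ge J$ are distinct. We may therefore prescribe
$$\hat a(E_n-E_{j(n,l)})=z_{nl}/x_{n,j(n,l)},$$
and $\hat a=0$ on the rest of $\Omega$.

The left side of (10) becomes $\sum_lc_{\alpha,j(n,l)}z_{nl}$, plus terms due to coincidences $E_n-E_j=E_{n'}-E_{j(n',l')}$ with $2N\le j<J$. Since $g_n\to\infty$, there are finitely many coincidences in total, and their coefficients $c_{\alpha j}$ are small. In the norm $\sup e_{h_k}(E_n)|z_{nl}|$, the system is thus a small perturbation of a diagonal one with entries of modulus $1/\sqrt2$, uniformly in $k$. Its solution satisfies $|z_{nl}|\le C\delta_k/e_{h_k}(E_n)$.

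Take $a=2\operatorname{Re}\sum_{\omega\in\Omega}\hat a(\omega)b_\omega$, with the functions of Lemma 3 for the current interval. Its first two moments vanish, so it defines a loop. Let $L_k$ denote bounds of the form $\exp(Ck^p)$, and put $h'=h_k-(h_k-h_{k+1})/3$. Lemmas 1 and 3 give

$$\sup|a|_{h'}\le L_k\delta_k\sum_{n\ge J}e^{CE_n^\rho\log E_n}\,\frac{e_{h'}(E_n)}{e_{h_k}(E_n)}\le L_k\delta_k,\tag{11}$$

with a larger $L_k$ on the right. Here we have used $1/\sigma>\rho$.

Write the solution as $e^{-iHt}P\psi_\alpha+r$. Then
$$i\dot r=(H+ax)r+F,\qquad F=axe^{-iHt}P\psi_\alpha,\qquad r(0)=Q\psi_\alpha,$$
and $|F|_{h'}\le C|a|_{h'}$. If $L_k\delta_k\le1$, Lemma 2 bounds $r$ and $xr$ by $L_k\delta_k$, after the loss of a second third of $h_k-h_{k+1}$.

Split $r=r_1+r_2$, where
$$i\dot r_1=Hr_1+F,\quad r_1(0)=Q\psi_\alpha,\qquad i\dot r_2=Hr_2+axr,\quad r_2(0)=0.$$
By Duhamel's formula, (10) says that $Qr_1=0$ at the end of the step. Lemma 2, with the last third, bounds $r_2$ by $L_k\delta_k^2$. Consequently
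$$\delta_{k+1}\le L_k\delta_k^2,$$
while the low part departs from its free evolution by at most $L_k\delta_k$.

Fix one sequence $L_k=\exp(Ck^p)$ valid in all these bounds. Since $\sum2^{-k}\log L_k<\infty$, induction gives $\delta_k\le(C\delta_1)^{2^{k-1}}$ and $\sum L_k\delta_k\le C\delta_1$, provided $\delta_*$ is small. This also preserves the two smallness conditions used at each step. By (11), all derivatives of $a$ tend to zero as $t\uparrow\tau$, so the concatenation is a smooth loop. It has the stated speed and final frame.

Each $z_{nl}$ depends continuously on finitely many coefficients of the current frame, and the series for $a$ converges uniformly in the data. By Duhamel's formula, each step is continuous in $L^2$. The frames after successive steps converge uniformly on $\mathcal U$, so $\mathcal R$ is continuous. ∎

We turn to the low levels, with $W$ general again. Let $e_{nj}=|\varphi_n\rangle\langle\varphi_j|$. For $\omega>0$ and $z\in\mathbb C$, set
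$$X_\omega=\sum_{E_n-E_j=\omega}x_{nj}e_{nj},\qquad A_{\omega,z}=zX_\omega-\bar zX_\omega^*.$$
These sums are finite by (3). We let $SU(K)$ act on the levels below $K$, and as the identity on the others.

**Lemma 4 (Resonant generators).** Every continuous map $G$ from a closed Euclidean ball to $SU(K)$ is a finite product $G(y)=\prod_l\exp A_{\omega_l,z_l(y)}$ with continuous functions $z_l$.

*Proof.* First, $x_{n+1,n}\ne0$ for every $n$. Indeed, $g_nx_{n+1,n}$ is the integral of the Wronskian $\varphi_n\varphi_{n+1}'-\varphi_n'\varphi_{n+1}$. This function vanishes at infinity, and its critical points are the zeros of $\varphi_n\varphi_{n+1}$. By interlacing it has the same sign at all of them, and hence everywhere.

Let $\mathfrak g$ be the complex Lie algebra generated by all $X_\omega$ and $X_\omega^*$. Take $L$ large and $L\le n<2L$. By (3), a pair other than $(n+1,n)$ with $E_k-E_l=g_n$ has $k\ge l+2$. It also has $k<L$, because $2g_{L-2}>g_{2L}$. So $X_{g_n}$ is the sum of $x_{n+1,n}e_{n+1,n}$ and an operator on the levels below $L$.

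For $n=L$ and $n=L+1$, the commutator
$$[X_{g_{2L-1}},[\dots,[X_{g_{n+1}},X_{g_n}]\dots]]$$
is therefore a nonzero multiple of $e_{2L,n}$, plus an operator on the levels below $L$ that raises the energy by $E_{2L}-E_n$. The latter operator is zero, since $2^{1/\rho}>2$ implies $E_{2L}-E_n>E_L$. Taking adjoints, we find that $\mathfrak g$ contains all traceless matrices on the index set $\{L,L+1,2L\}$.

Suppose that $\mathfrak g$ contains the traceless matrices on a finite set $I$ with $|I|\ge3$, and let $n\in I$ and $k=n\pm1\notin I$. Consider the generator in which $e_{kn}$ occurs. Under the traceless diagonal matrices on $I$, the only matrix units with the same weight as $e_{kn}$ are the $e_{k'n}$ with $k'\notin I$. The generator has just one entry in column $n$, so its component of this weight is $x_{kn}e_{kn}$. Hence $e_{kn}\in\mathfrak g$, and $k$ can be added to $I$.

It follows that finitely many operators $A_{\omega,z}$, say $A_1,\dots,A_r$, generate a real Lie algebra containing $\mathfrak{su}(K)$. The conjugates $UA_iU^{-1}$, with $U$ a product of exponentials $e^{tA_j}$, span this algebra, because their span is invariant under each $\operatorname{ad}A_j$. Choose a basis of such conjugates. Products of their exponentials form a chart at the identity, which proves the lemma for maps with values near the identity. Since the ball is contractible and $SU(K)$ is connected, $G$ is a finite product of such maps. ∎

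**Proposition 2 (Approximation of a family).** Let $\Phi$ be a frame with $\|\Phi\|_5<\infty$. Let $\Xi(y)$ be an $L^2$-continuous family of frames on a closed Euclidean ball, bounded in $\|\cdot\|_5$. For all $\eta,V>0$ there are loops of a common duration and speed at most $V$ whose propagators $U_y$ are strongly continuous in $y$ and satisfy
$$\|U_y\Phi-\Xi(y)\|_2<\eta,\qquad \|U_y\varphi\|_2\le C\|\varphi\|_3,$$
with $C$ independent of $y$ and $\varphi$.

*Proof.* We first realize $e^A$, where $A=A_{\omega,z}$, by the loop
$$s(t)=-\frac4{\omega^2T}\,\chi(t/T)\operatorname{Re}(ize^{-i\omega t}).$$
For bounded $z$ and $T\ge1$, its speed is $O(1/T)$ and $\sup|a|_h+\int|a|_h=O(1)$.

Let $\varphi$ be a finite combination of eigenfunctions. Insert $\exp(A\int_0^{t/T}\chi)\varphi$ into the equation for $e^{iHt}\psi$. The resonant terms cancel. Up to $O(T^{-2})$, the residual is a finite sum of terms
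$$T^{-1}f(t/T)e^{iDt}v,\qquad D=H-E_j\pm\omega,\quad v\perp\ker D,\quad f\in C_c^\infty(0,1).$$
Subtract the correctors $T^{-1}f(t/T)(iD)^{-1}e^{iDt}v$. They vanish at both ends and are $O(1/T)$ in $D(H)\subset D(x)$, so the new residual is $O(T^{-2})$. By unitarity and density, $e^{iHT}$ times the propagator tends strongly to $e^A$, uniformly for bounded $z$.

By Dirichlet's approximation theorem, $e^{iHT}\to1$ strongly along some sequence $T\to\infty$. Concatenating pulses and using Lemma 4, we can thus approximate any continuous family $G(y)\in SU(K)$ strongly and uniformly in $y$. Lemma 2 gives the asserted operator bound. It also bounds $\|U_y\Phi\|_3$ independently of $T$, so $U_y\Phi\to G(y)\Phi$ uniformly in $\|\cdot\|_2$.

It remains to choose $G$. Let $P_K$ project on the levels below $K$, and let $\Gamma$ and $\Gamma_y$ be the Gram matrices of $P_K\Phi$ and $P_K\Xi(y)$. Both tend to the identity as $K\to\infty$, uniformly in $y$. For $K>N$, the group $SU(K)$ is a fiber bundle over the manifold of $N$-frames in $\mathbb C^K$. Hence, for large $K$, there is a continuous $G$ on the ball with
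$$G(y)P_K\Phi=P_K\Xi(y)\,\Gamma_y^{-1/2}\Gamma^{1/2}.$$
Since $G(y)$ fixes $(1-P_K)\Phi$, we have $\sup_y\|G(y)\Phi-\Xi(y)\|_2\to0$ as $K\to\infty$. Choose $K$ first and then $T$. ∎

**Theorem 3 (Exact controllability by loops).** For all $N\ge1$ and $V,R>0$ there is $T$ with the following property. Any $N$-frame with $\|\cdot\|_5\le R$ can be steered exactly to any other such frame, under (2), by a loop of speed at most $V$ and duration at most $T$.

*Proof.* If $m\ge3$, put $a_*=0$. If $m=2$, choose $a_*$ so that $W+a_*x$ is even. After adding a constant to $W$ if necessary, Proposition 1 applies to $H_*=H+a_*x$. In this proof $\Theta,P,\mathcal U,\mathcal R$ and the norms $\|\cdot\|_{*,h}$ refer to $H_*$.

On $[-\tau,\tau]$ consider the path
$$s_*(t)=a_*(t-\tau)^2\int_0^{1+t/\tau}\chi.$$
It vanishes near $-\tau$, and $\ddot s_*/2=a_*$ for $t\ge-\tau/4$. Fix $\tau\le1$ so small that $|\dot s_*|\le V/2$. By Lemma 2, its propagator $B$ over $[-\tau,0]$ satisfies
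$$\|B\varphi\|_{*,1}\le C\|\varphi\|_2,\qquad \|B^{-1}\varphi\|_5\le C\|\varphi\|_{*,6}.$$

The frames in the range of $P$ form a finite-dimensional manifold. Choose a chart $\Theta(y)$, $|y|<2$, with $\Theta(0)=\Theta$ and $\|\Theta(y)-\Theta\|<\delta_*/2$. For $|y|\le1$ put
$$\Xi(y)=B^{-1}e^{iH_*\tau}\Theta(y).$$

Let $\Phi$ be the initial frame. Apply the loop of Proposition 2, and then follow $s_*$ on $[-\tau,0]$. The resulting frame $BU_y\Phi$ is within $C\eta$ of $e^{iH_*\tau}\Theta(y)$ in $\|\cdot\|_{*,1}$, where $C$ does not depend on $\eta$. For small $\eta$ it lies in $\mathcal U$. On $[0,\tau]$ add the loop of Proposition 1 to $s_*$. The speed there is at most $V/2+C\eta\le V$.

The final frame $\mathcal R(BU_y\Phi)$ lies in the range of $P$, depends continuously on $y$, and is within $C\eta$ of $\Theta(y)$. For small $\eta$ it equals $\Theta(f(y))$, with $f$ continuous and $|f(y)-y|\le1$. Brouwer's theorem, applied to $y\mapsto y-f(y)$, gives a point with $f(y)=0$. Thus $\Phi$ is steered exactly to $\Theta$.

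By the operator bound in Proposition 2, the same family $U_y$ works for every initial frame in a $\|\cdot\|_3$-neighborhood of $\Phi$. Compactness then bounds the duration uniformly for $\|\Phi\|_5\le R$.

Let $\Phi'$ be the target frame, and steer $\overline{\Phi'}$ to $\Theta$ in the same way. Equation (2) is invariant under time reversal combined with complex conjugation. Since $\Theta$ is real, the reversed path steers $\Theta$ to $\Phi'$. At their junction $t_1$, both paths agree to all orders with $a_*(t-t_1)^2$. Together they form a smooth loop. ∎

We can now answer Problem 1.

**Theorem 4 (Minimum transport time).** Let $W$ be a real confining polynomial of degree at least four, and let $N\ge1$ and $V>0$. There are $c,\omega>0$, depending on $W$ and $V$, and $C_N<\infty$, depending also on $N$, such that for all $d>0$

$$\frac dV+c\,\Big|\sin\frac{\omega d}{2V}\Big|\;\le\;T_N(d)\;\le\;\frac dV+C_N.\tag{12}$$

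Moreover, for every unitary $N\times N$ matrix $G$ there is a motion over the distance $d$, with speed at most $V$ and duration at most $d/V+C_N$, under which
$$\varphi_j\longmapsto e^{i\gamma}\sum_{l<N}G_{lj}\,\varphi_l(\cdot-d)\qquad(j<N),$$
with one common phase $\gamma$.

*Proof.* Begin with the motion defined by

$$\ddot s=V\big[\chi(t)-\chi(t-d/V)\big].\tag{13}$$

It has $0\le\dot s\le V$, displacement $d$ and duration $d/V+1$. The quantity $\sup|a|_6+\int|a|_6$ is bounded independently of $d$. By Lemma 2, the motion takes $(\varphi_0,\dots,\varphi_{N-1})$ to a frame whose norm $\|\cdot\|_5$ is bounded independently of $d$. The target frames are bounded independently of $G$. Theorem 3 supplies a loop of bounded duration that completes the transfer. The choice $G=1$ gives the upper bound in (12).

For the lower bound, take a motion of duration $T$ and speed at most $V$ that transports level $0$. Put $\ell=VT-d=\int_0^T(V-\dot s)\,dt$. The function $\tilde\psi(x,t)=e^{-iVx/2}\Psi(x+s,t)$ satisfies
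$$i\partial_t\tilde\psi=\Big[H-i(V-\dot s)\partial_x+\frac{V^2}4-\frac{V\dot s}2\Big]\tilde\psi.$$
Its initial value is $v=e^{-iVx/2}\varphi_0$, and its final value is $v$ times a phase. Testing against $\varphi_j$ and using $V-\dot s\ge0$, we get
$$|\langle\varphi_j,v\rangle|\;|e^{i(E_jT+\gamma')}-1|\le\ell\,\|\varphi_j'\|,$$
with $\gamma'$ independent of $j$.

The function $v$ is not a multiple of a real function, so it has nonzero components on two levels $j<l$. With $\omega=E_l-E_j$, we obtain $|\sin(\omega T/2)|\le C\ell$. Since $T=d/V+\ell/V$, the lower bound follows. ∎

As an example, take $W=x^4+bx^2$ with any real $b$, which includes the double well. Here $x_{n0}=0$ for even $n$, so the linearization about the ground state misses infinitely many levels. Theorem 4 nevertheless transports the ground state exactly, and can deliver it in any chosen excited level instead.

## V. Transport of All the Levels

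In a harmonic trap, the motion (13) transports every level when $d/V$ is a multiple of the trap period [9, Proposition 1]. This can always be arranged by lowering the speed. We now show that anharmonicity rules out any smooth motion with this property. The reason is that the frequencies $g_n$ become dense as they grow, and so impose too many conditions on $a$.

**Theorem 5 (No smooth transport of all levels).** Let $W$ be a real confining polynomial of degree at least four. Under every nonconstant motion in the sense of Definition 1, the transition amplitude from level $n$ to level $n+1$ is nonzero for infinitely many $n$.

*Proof.* Suppose that these amplitudes vanish for all large $n$, and let $a_0=\ddot s/2$ be supported in $(-L,L)$. We will show that $a_0$ is real analytic, which forces $a_0=0$.

*Step 1: complex forces.* Let $I$ be a compact interval containing the range of $a_0$ in its interior. Denote the eigenvalues of $H+zx$ by $E_n(z)$. For $z\in I$, the action in Theorem 1(b) has $z$-derivative $O(\Lambda_n^{-m})$, because the scaled potential is even up to $O(\Lambda_n^{-2})$. Its energy derivative is of order $\Lambda_n^{1-m}$. Hence $E_n(z)-E_n=O(\Lambda_n^{-1})$ on $I$.

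For $z\in I$ and $|\lambda-E_n(z)|=cg_n$ with $c$ small, the inequality $x^{2m}\le CH$ and the spectral theorem give
$$\|x(H+zx-\lambda)^{-1}\|\le C\Lambda_n/g_n\le C.$$
Analytic perturbation theory now provides a complex neighborhood $\mathcal D$ of $I$, independent of $n$, on which $E_n(z)$ and the eigenfunctions $\varphi_n(z)$ are holomorphic, with
$$\int\varphi_n(z)^2dx=1,\qquad \|\varphi_n(z)\|\le C,\qquad |E_n(z)-E_n|\le Cg_n.$$
By the two-constants theorem in $\mathcal D\setminus I$, we may shrink $\mathcal D$ so that $E_n(z)-E_n\to0$ uniformly there.

Set $A_{jn}(z)=\int\varphi_j(z)\,\partial_z\varphi_n(z)\,dx$. Then $A_{nn}=0$, and for $j\ne n$
$$A_{jn}(z)=\frac{x_{jn}(z)}{E_n(z)-E_j(z)}=\frac{2\int\varphi_j(z)\,\partial_x\varphi_n(z)\,dx}{(E_n(z)-E_j(z))^2}.$$
The energy identity gives $\|\partial_x\varphi_n(z)\|\le C\Lambda_n^m$. Also $|E_n(z)-E_j(z)|\ge c|n-j|g_{\max(j,n)}$. With $\varepsilon_n=\Lambda_n^{2-m}\le1$, it follows that

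$$|A_{jn}(z)|\le C\varepsilon_{\max(j,n)}/(j-n)^2.\tag{14}$$

By Theorem 1(c) and continuity in $z$, we have $|A_{n+1,n}(0)|\asymp\varepsilon_n$ and $A_{n+1,n}(z)/A_{n+1,n}(0)\to1$ on $I$. By Vitali's theorem, this convergence is locally uniform in $\mathcal D$.

*Step 2: the amplitudes.* For real $a$, expand the solution of (2) as $\sum_ny_n\exp(-i\int_0^tE_n(a))\varphi_n(a)$. Then $\dot y=Ky$, where
$$K_{jn}=k_{jn}(t)e^{i(E_j-E_n)t},\qquad k_{jn}=-\dot aB_{jn},$$
$$B_{jn}=A_{jn}(a)\exp\Big(i\int_0^t\big[E_j(a)-E_j-E_n(a)+E_n\big]\Big).$$
These formulas make sense for $a$ in a small complex ball $\mathcal B$ about $a_0$ in the Sobolev space $H_0^2(-L,L)$. All estimates below are uniform on $\mathcal B$.

By Cauchy's estimates, the $H_0^1$ norm of $k_{jn}$ obeys the bound (14). Thus $K$ is bounded on $\ell^2$, and its propagator is bounded and holomorphic in $a$. Take $y(-L)=\mathbf e_n$, the $n$th unit vector, and put $F_n(a)=y_{n+1}(L)$. For real $a$ this is the transition amplitude, up to a phase.

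Define matrices with zero diagonal by
$$G_{jn}=\frac{K_{jn}}{i(E_j-E_n)},\qquad K^1_{jn}=\frac{\dot k_{jn}e^{i(E_j-E_n)t}}{i(E_j-E_n)}.$$
Then $\dot G=K+K^1$ and $G(\pm L)=0$. The rows and columns numbered $n$ and $n+1$ have $\ell^2$ norm $O(\varepsilon_n/g_n)$, uniformly in time for $G$ and after integration in time for $K^1$.

The vector $(1+G)\mathbf e_n$ solves $\dot y=Ky$ with residual $(K^1-KG)\mathbf e_n$. Hence $y=\mathbf e_n+O(\varepsilon_n/g_n)$. Inserting this into the identity $\frac d{dt}[(1-G)y]=-(K^1+GK)y$ gives
$$F_n=-\int(K^1+GK)_{n+1,n}\,dt+O(\varepsilon_n^2/g_n^2).$$
The entry $(GK)_{n+1,n}$ is $e^{ig_nt}$ times a function of $H_0^1$ norm $O(\varepsilon_n^2/g_n)$. Its integral is therefore $O(\varepsilon_n^2/g_n^2)$.

By Step 1, $b_n=B_{n+1,n}/A_{n+1,n}(0)$ tends to $1$ in $H^2(-L,L)$. After one more integration by parts, in the term $\dot a\dot b_n$, we obtain

$$f_n(a):=\frac{ig_nF_n(a)}{A_{n+1,n}(0)}=\int\ddot a\,b_ne^{ig_nt}\,dt+O(1/g_n).\tag{15}$$

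*Step 3: comparison with Fourier coefficients.* Let $(\mathcal Sa)_k=\int\ddot a\,e^{i\pi kt/L}dt$ for $k\in\mathbb Z$. By Parseval's identity, $\mathcal S:H_0^2\to\ell^2(\mathbb Z)$ has a bounded left inverse $\mathcal S^{-1}$. By (3), we can choose $n_k$ with $g_{n_k}-\pi k/L\to0$ as $k\to+\infty$. Then (15) reads
$$f_{n_k}(a)=(\mathcal Sa)_k+R_k(a),\qquad R_k(a)=\int\ddot a\,\beta_ke^{i\pi kt/L}dt+O(1/k),$$
where $\|\beta_k\|_{H^2}\to0$.

Extend $\beta_k$ to a $4L$-periodic function with comparable $H^2$ norm. Its $l$th Fourier coefficient is at most $C\|\beta_k\|_{H^2}/(1+l^2)$. Applying Bessel's inequality for each $l$ and summing, we find that the $\ell^2$ norm of $(R_k)_{k\ge k_0}$ tends to zero as $k_0\to\infty$, uniformly on $\mathcal B$.

Put $R_{-k}(a)=\overline{R_k(\bar a)}$ for $k\ge k_0$, and set $R_k=0$ for $|k|<k_0$. The map
$$\Gamma(a)=a+\mathcal S^{-1}R(a)$$
is holomorphic on $\mathcal B$. For large $k_0$, Cauchy's estimate shows that its derivative at $a_0$ is invertible. So $\Gamma$ has a holomorphic local inverse.

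*Step 4: time translations.* For small real $\tau$, the translate $a_\tau=a_0(\cdot-\tau)$ is close to $a_0$ in $H_0^2$ and has the same transition probabilities. If $k_0$ is large, the entries of $\mathcal Sa_\tau+R(a_\tau)$ with $|k|\ge k_0$ therefore vanish. The finitely many other entries equal $e^{i\pi k\tau/L}(\mathcal Sa_0)_k$.

Thus $\Gamma(a_\tau)$ is analytic in $\tau$, and so is $a_\tau\in H_0^2$. Evaluating at any $t\in(-L,L)$ shows that $a_0$ is analytic near $t$. Since $a_0$ vanishes near $\pm L$, it is zero, and the motion is constant. ∎

## VI. Conclusion

For smooth rigid motions of a confining polynomial trap of degree at least four, the time $d/V+O(1)$ of the harmonic problem persists for any finite set of levels, with exactly zero residual excitation. Transport of all the levels by a single smooth motion is impossible. Both facts come from the intermediate growth (3) of the level spacing. The transition frequencies out of finitely many levels are sparse enough to be addressed independently, while those between neighboring levels are dense enough to force the acceleration to be analytic.

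Several questions remain. The constant $C_N$ comes from a compactness argument, so we have neither its value nor an optimal motion. Theorem 5 does not cover velocity jumps such as those used in [9]. Traps of finite depth and interacting condensates also lie outside these results.

## References

[1] U. Boscain, M. Caponigro, and M. Sigalotti, "Multi-input Schrödinger equation: controllability, tracking, and application to the quantum angular momentum," *J. Differential Equations*, vol. 256, 2014.

[2] T. Chambrion, "Periodic excitations of bilinear quantum systems," *Automatica*, vol. 48, 2012.

[3] K. Beauchard, "Local controllability of a 1-D Schrödinger equation," *J. Math. Pures Appl.*, vol. 84, 2005.

[4] K. Beauchard and J.-M. Coron, "Controllability of a quantum particle in a moving potential well," *J. Funct. Anal.*, vol. 232, 2006.

[5] K. Beauchard and C. Laurent, "Local controllability of 1D linear and nonlinear Schrödinger equations with bilinear control," *J. Math. Pures Appl.*, vol. 94, 2010.

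[6] M. Morancey and V. Nersesyan, "Simultaneous global exact controllability of an arbitrary number of 1D bilinear Schrödinger equations," *J. Math. Pures Appl.*, vol. 103, 2015.

[7] N. Boussaïd and A. Duca, "$H^1$ local exact controllability of some one-dimensional bilinear Schrödinger equations," arXiv:2504.16641.

[8] R. Buffe, A. Duca, and T. Robert, "Low-regularity evolution and control for the nonlinear Schrödinger equation with singular bilinear interactions," arXiv:2611.33122.

[9] D. Stefanatos and J.-S. Li, "Minimum-time quantum transport with bounded trap velocity," arXiv:1107.1691.

[10] S. Masuda and K. Nakamura, "Fast-forward of adiabatic dynamics in quantum mechanics," *Proc. R. Soc. A*, vol. 466, 2010.

[11] E. Torrontegui, S. Ibáñez, X. Chen, A. Ruschhaupt, D. Guéry-Odelin, and J. G. Muga, "Fast atomic transport without vibrational heating," *Phys. Rev. A*, vol. 83, 013415, 2011.

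[12] Q. Zhang, X. Chen, and D. Guéry-Odelin, "Fast and optimal transport of atoms with non-harmonic traps," arXiv:1506.09099.

[13] Q. Zhang, J. G. Muga, D. Guéry-Odelin, and X. Chen, "Optimal shortcuts for atomic transport in anharmonic traps," arXiv:1602.04643.

[14] J. Li, X. Chen, and A. Ruschhaupt, "Fast transport of Bose-Einstein condensates in anharmonic traps," arXiv:2210.03788.

[15] L. D. Landau and E. M. Lifshitz, *Quantum Mechanics: Non-Relativistic Theory*, 3rd ed. Pergamon, 1977.

[16] F. Alabau-Boussouira, P. Cannarsa, and C. Urbani, "Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control," *NoDEA*, vol. 29, 2022.

[17] H. O. Fattorini and D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Arch. Rational Mech. Anal.*, vol. 43, 1971.

[18] A. A. Agrachev and A. V. Sarychev, "Navier–Stokes equations: controllability by means of low modes forcing," *J. Math. Fluid Mech.*, vol. 7, 2005.

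[19] S. B. Angenent, "Nonlinear analytic semiflows," *Proc. Roy. Soc. Edinburgh A*, vol. 115, 1990.

[20] J. K. Hale and G. Raugel, "Regularity, determining modes and Galerkin methods," *J. Math. Pures Appl.*, vol. 82, 2003.

[21] A. Maspero and D. Robert, "On time dependent Schrödinger equations: global well-posedness and growth of Sobolev norms," arXiv:1610.03359.

[22] B. Helffer and D. Robert, "Asymptotique des niveaux d'énergie pour des hamiltoniens à un degré de liberté," *Duke Math. J.*, vol. 49, 1982.

[23] M. V. Fedoryuk, *Asymptotic Analysis: Linear Ordinary Differential Equations*. Springer, 1993.

[24] O. Lev and P. Šťovíček, "On a semiclassical formula for non-diagonal matrix elements," arXiv:hep-th/0611109.

[25] Y. Sibuya, *Global Theory of a Second Order Linear Ordinary Differential Equation with a Polynomial Coefficient*. North-Holland, 1975.

[26] F. W. J. Olver, *Asymptotics and Special Functions*. Academic Press, 1974.
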